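# Conjugate SMO Attains Every Concave Growth Rate between log C and C

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate SMO (CSMO) trains a support vector machine by making each SMO direction conjugate to the previous one. Its observed advantage over SMO is largest for large values of the penalty $C$. We ask whether conjugation can change the order of growth of the iteration count in $C$, and which orders it can produce. On a non-separable sample, the count of second order SMO is always linear in $C$. We show that for every positive concave function $f$ there is a non-separable sample of 100 patterns on which the count of CSMO has exact order $f(C)+\log C$. In particular, every power $C^\theta$ with $0<\theta\le1$ occurs, and no faster growth is possible. Logarithmic growth already holds on an open set of four-point samples in the plane, which also gives unbounded speed-ups for the Gaussian kernel.

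## 1 Introduction

Kernel Support Vector Machines (SVMs) are usually trained with Sequential Minimal Optimization (SMO) and the second order working set selection of Fan et al. (2005). Tuning a model means repeating this for values of the penalty $C$ that span many orders of magnitude, and the largest values tend to be the most expensive. When the classes overlap, the dual function has flat directions along which the multipliers must travel a distance proportional to $C$, and two-variable steps follow them slowly. Kao et al. (2004) studied the resulting slowdown for linear SVMs. Gladin and Ibodova (2026) analyze a related slow passage for cyclic coordinate descent.

Several proposals reuse earlier directions to shorten these zigzags (Barbero and Dorronsoro, 2010; Glasmachers, 2013). In the Conjugate SMO (CSMO) of Torres-Barrán, Alaíz and Dorronsoro (2020), the current SMO direction is made conjugate to the last direction used, and this memory is erased whenever a step is clipped. These authors prove convergence, and a linear rate for first order selection on non-degenerate problems with a positive definite kernel matrix. Their experiments favor CSMO most clearly for large $C$.

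Those results do not say whether the gain is a constant factor or a change of order. Neither do the polynomial upper bounds known for other decomposition methods (Hush et al., 2006; List and Simon, 2007). We therefore fix the sample and the tolerance, and ask how the iteration count of CSMO can grow with $C$. For SMO on non-separable data the growth is linear. The analogy with conjugate gradients might suggest a square root for CSMO, but no single law holds. Our contributions are:

1. A proof that every concave growth rate between $\log C$ and $C$ is the exact order of the CSMO count on some non-separable sample. All these samples have 100 patterns, and they differ only in the position of two of them.
2. An open set of four-point planar samples on which CSMO reaches the exact optimum in order $\log C$ iterations, while SMO needs order $C$.
3. A consequence for Gaussian kernels: on four fixed patterns, the ratio of the two counts is unbounded over the hyper-parameters.

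The first result is in the spirit of Greenbaum et al. (1996), who prescribe the convergence curve of GMRES. There the matrix grows with the length of the curve, while here the problem size is fixed. Our proof makes CSMO run a counter program (Minsky, 1967). Computations have been embedded in other optimization methods, for instance by Disser and Skutella (2015) and Chatziafratis et al. (2019), and we store a binary sequence in a real number in the manner of Siegelmann and Sontag (1994). The ingredient specific to CSMO is that a conjugate direction can be exactly flat, so that a multiplier of any size can be doubled in a bounded number of iterations.

Section 2 reviews both algorithms and gives the linear bounds used as a baseline. Section 3 proves the main result, and Section 4 treats the four-point samples. Section 5 discusses what remains open.

## 2 SMO and Conjugate SMO

### 2.1 The Dual Problem

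Consider distinct patterns $X_1,\dots,X_N$ in a Euclidean or feature space, with labels $y_i=\pm1$ of both signs. Let $\delta$ and $\bar\delta$ be the smallest and largest distances between patterns. The sample is *non-separable* if the convex hulls of the two classes meet. The dual problem is

$$\min_\alpha\ \Theta(\alpha)=\tfrac12\|w\|^2-\sum_i\alpha_i,\qquad w=\sum_i\alpha_iy_iX_i,$$

subject to $0\le\alpha_i\le C$ and $\sum_iy_i\alpha_i=0$. By weak duality, its minimum $\Theta^*$ satisfies

$$-\Theta^*\le\tfrac12\|\bar w\|^2+C\sum_i\max\{0,\,1-y_i\,\bar w\cdot X_i\}\quad\text{for every }\bar w.\tag{1}$$

We call $\sigma_i=y_i-w\cdot X_i=-y_i\nabla\Theta(\alpha)_i$ the *score* of pattern $i$. The eligible index sets are

$$\mathcal I_L=\{i:\ \alpha_i<C,\ y_i=1\ \text{ or }\ \alpha_i>0,\ y_i=-1\},$$
$$\mathcal I_U=\{i:\ \alpha_i<C,\ y_i=-1\ \text{ or }\ \alpha_i>0,\ y_i=1\}.$$

A feasible point is optimal exactly when $\Delta=\max_{\mathcal I_L}\sigma_i-\min_{\mathcal I_U}\sigma_i\le0$.

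### 2.2 The Iterations

Both algorithms start at $\alpha=0$ and stop when $\Delta<\epsilon$. They use the second order selection

$$L=\arg\max_{l\in\mathcal I_L}\sigma_l,\qquad U=\arg\max_{u\in\mathcal I_U}\frac{\sigma_L-\sigma_u}{\|X_L-X_u\|},\tag{2}$$

with ties going to the smallest index. Call $\sum_ip_iy_iX_i$ the *image* of a direction $p$.

SMO uses the direction $d=y_Le_L-y_Ue_U$, whose image is $X_L-X_U$. CSMO adds to $d$ the multiple of its previous direction that makes the new image orthogonal to the previous one. Both then minimize $\Theta$ on the feasible part of the ray. If the image is zero, $\Theta$ is linear on the ray and the step runs to the boundary.

A step of maximal feasible length is *clipped*. After it CSMO restarts, so its next step is an SMO step. After an unclipped step the gradient is orthogonal to the direction just used. Hence the initial slope is $-(\sigma_L-\sigma_U)$ for both algorithms.

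We work in exact arithmetic and denote the iteration counts by $T_{\rm SMO}(C)$ and $T_{\rm CSMO}(C)$. We write $A\asymp B$ if $A/B$ stays between two positive constants.

### 2.3 Linear Bounds

We need the following auxiliary facts with constants that do not depend on $C$. The counting of clipped steps is of the kind used by Lin (2002) and by López and Dorronsoro (2012).

**Proposition 1.**

*(a) From any of its iterates $\alpha$, either algorithm stops within $O(1+\Theta(\alpha)-\Theta^*)$ further iterations. The constant depends only on $N,\delta,\bar\delta$ and $\epsilon$.*

*(b) On a non-separable sample, $\Delta\ge2$ whenever all multipliers are below $C$.*

*(c) SMO needs at least $\delta^2C/4$ iterations to bring a multiplier to $C$.*

*Proof.* No step passes the line minimum. Hence a step that moves $w$ a distance $\ell$ decreases $\Theta$ by at least $\ell^2/2$.

(a) Put $M=(N+1)^3+1$ and $c=\epsilon^2\delta^2/(2M\bar\delta^4)$. It suffices to show that any $M$ consecutive iterations gain at least $c$. Suppose they gain less.

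Since $\Delta\ge\epsilon$, the maximal ratio in (2) is at least $\epsilon/\bar\delta$. Thus every selected pair has $\sigma_L-\sigma_U\ge\epsilon\delta/\bar\delta$. Conjugation does not lengthen the image, so an unclipped step would gain at least $\epsilon^2/(2\bar\delta^2)\ge c$. Therefore all $M$ steps are clipped, and all but possibly the first are SMO steps.

During these steps $w$ moves less than $\sqrt{2Mc}$, so differences of scores change by less than $\epsilon\delta/\bar\delta$. Rank the indices from 1 to $N$ by increasing score at the start. Then $L$ always has a higher rank than $U$.

Define the level of index $i$ as $\alpha_i$ if $y_i=1$, and as $C-\alpha_i$ otherwise. Let $\chi_i$ be 0, 1 or 2 according to whether the level is 0, intermediate or $C$. A clipped SMO step transfers level from $U$ to $L$ until $U$ is empty or $L$ is full. There are two cases.

- If both levels were intermediate, the number of intermediate levels drops.
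- Otherwise the two levels are exchanged. That number is unchanged, and the integer $\sum_i\mathrm{rank}(i)\chi_i\in[0,N(N+1)]$ increases.

So there are at most $N+N(N+1)^2<M-1$ such steps, a contradiction.

(b) All positive patterns are in $\mathcal I_L$ and all negative ones are in $\mathcal I_U$. Average the scores of each class with convex weights that represent a common point of the two hulls. The two averages differ by 2.

(c) Let $S=\sum_i\alpha_i$ after $k$ steps that move $w$ by $\ell_1,\dots,\ell_k$. Then $S\ge-\Theta\ge\frac12\sum_j\ell_j^2$. Step $j$ increases $S$ by at most $2\ell_j/\delta$. By Cauchy–Schwarz, $S\le(2/\delta)\sqrt{2kS}$, that is, $S\le8k/\delta^2$. If some multiplier equals $C$, the equality constraint gives $S\ge2C$. ∎

Since $\Theta^*\ge-NC$, it follows that on every non-separable sample, for $0<\epsilon\le2$ and $C\ge1$,

$$T_{\rm SMO}(C)\asymp C,\qquad T_{\rm CSMO}(C)=O(C).\tag{3}$$

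## 3 Growth Rates of Conjugate SMO

### 3.1 Main Result

**Proposition 2.** *Let $f$ be positive and nondecreasing on $(0,\infty)$, with $f(C)/C$ nonincreasing. There is a non-separable sample of 100 patterns in $\mathbb R^{77}$ such that, for every fixed $\epsilon\in(0,2]$ and all $C\ge1$,*

$$T_{\rm CSMO}(C)\asymp f(C)+\log C,\qquad T_{\rm SMO}(C)\asymp C.$$

Every positive concave function on $(0,\infty)$ satisfies these hypotheses. We derive the result from a discrete version.

**Proposition 3.** *Let $b_0,b_1,\dots\in\{0,1\}$ and $B_n=b_0+\dots+b_{n-1}$. There is a non-separable sample of 100 patterns in $\mathbb R^{77}$ such that, for every fixed $\epsilon\in(0,2]$ and all $C\ge1$,*

$$T_{\rm CSMO}(C)\asymp n+4^{B_n},\qquad n=\lfloor\log_4C\rfloor.$$

*Only two of the patterns depend on the sequence.*

To obtain Proposition 2, take $b_n=\lfloor\log_4f(4^{n+1})\rfloor-\lfloor\log_4f(4^n)\rfloor$. This is 0 or 1 because $1\le f(4C)/f(C)\le4$. Then $4^{B_n}\asymp f(4^n)\asymp f(C)$, and the statement on SMO is (3).

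The rest of this section proves Proposition 3. We first ignore the upper bound $C$ and prescribe the working sets, so that the iterations execute a program. We then place the patterns so that (2) selects exactly these working sets. Finally we restore the upper bound.

### 3.2 Paired Samples

Let $E=\mathbb R^{27}$ have an orthonormal basis consisting of $g,m,m',c_1,\dots,c_4$ and twenty *address* vectors. For a number $\kappa\in(0,1/2]$ to be fixed later, put

$$\varphi=-g+\tfrac1{10}(c_1+c_2+c_3+c_4-m-2m'),\qquad w^\circ=\kappa\varphi.$$

Note that $\|\varphi+g\|=3/10$.

The sample has 50 pairs of patterns, and pair $j$ is described by a vector $D_j\in E$. Pair 0 is the *driver*, with $D_0=g$. Pairs $1,\dots,4$ are the *counters*, with $D_i=c_i$. The others are *auxiliary*. We will have

$$D_j\cdot\varphi>0\quad\text{for all }j\ge1.\tag{4}$$

Set $\mu_0=1-\kappa$ and $\mu_j=D_j\cdot w^\circ$ for $j\ge1$. The patterns of pair $j$, with labels $\pm1$, are

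$$X_j^\pm=o_j+Rs_j\pm D_j/\mu_j.$$

Here $s_0,\dots,s_{49}$ are orthonormal and orthogonal to $E$. The offsets $o_j\in E$ and the number $R$ are chosen in Section 3.5.

Suppose that both multipliers of each pair $j$ have the same value $\alpha_j$. Put $\tau_j=2\alpha_j/\mu_j$, so that $w=\sum_j\tau_jD_j$. We call $z=w-w^\circ$ the *state*. Since $\sum_j\mu_j\tau_j=w\cdot w^\circ+\tau_0$,

$$\Theta=\tfrac12\|z\|^2-\tfrac12\|w^\circ\|^2-\tau_0.\tag{5}$$

The scores are

$$\sigma_j^\pm=-o_j\cdot w\pm r_j,\qquad r_0=\frac{1-g\cdot z}{\mu_0},\qquad r_j=-\frac{D_j\cdot z}{\mu_j}\quad(j\ge1).\tag{6}$$

An *iteration on pair $j$* is one whose working set is $\{X_j^+,X_j^-\}$. It is possible when $r_j>0$, or when $r_j<0$ and $\tau_j>0$. Such iterations keep the multipliers of each pair equal, so from now on we write directions in the coordinates $\tau$.

In an iteration on pair $j$, the state moves along the component of $D_j$ orthogonal to its previous displacement, or along $D_j$ after a restart. The step ends when $r_j=0$ or when a decreasing coordinate of $\tau$ reaches 0. If $D_j$ is already orthogonal to the previous displacement, only $\tau_j$ changes.

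One observation lets us steer the state. Suppose the last step was unclipped, along a direction $p\ge0$ whose image $v$ satisfies $v\cdot z=1$. This holds with $p=e_0$ and $v=g$ after a driver iteration along $g$. Let $z'$ be a target such that $u=z'-z$ is orthogonal to $v$ and $\rho=u\cdot z'>0$. Put $v'=u/\rho$, and suppose that pair $j\ge1$ has

$$D_j=v'-v.\tag{7}$$

Then $D_j\cdot z=-\|u\|^2/\rho<0$ and $D_j\cdot z'=0$. Also, $D_j+v=v'$ is orthogonal to $v$. So an iteration on pair $j$ leads to $z'$ and adds $\rho(p+e_j)$ to $\tau$. Since $v'\cdot z'=1$, the construction can be repeated from $z'$. We call such an iteration a *link*.

### 3.3 Three Instructions

An arrow below is one iteration, labeled with the vector $D_j$ of its pair. The label "link" denotes a new auxiliary pair defined by (7).

Let $z,z'$ be orthogonal to each other and to $g$ and $m$. A *move* $z\Rightarrow z'$ is the sequence

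$$z\xrightarrow{\,g\,}z+g\xrightarrow{\rm link}z'+g+m\xrightarrow{-g}z'+m\xrightarrow{-m}z'.$$

Its link has $u=z'+m-z$ and $\rho=\|z'\|^2+1$. The last two arrows use two auxiliary pairs shared by all moves.

A move changes no counter. It requires the preceding displacement to be orthogonal to $g$, which will always be the case. Its last displacement is along $m$, so the iteration that follows it has no conjugate correction.

Instruction number $q$ starts at the state $h_q$, an address vector, and ends at the address vector of the next instruction. The first two kinds of instruction also have an internal address vector $h_q'$.

**ADD$(i,a)$** is the sequence

$$h_q\Rightarrow h_q'-ac_i\xrightarrow{\,c_i\,}h_q'\Rightarrow h_{\rm next}.$$

It adds $a$ to $\tau_i$, provided that $\tau_i+a>0$. It uses two new pairs.

**TEST$(i)$** assumes that $t=\tau_i$ lies in $\{0\}\cup[\frac13,\frac23]\cup[1,\infty)$. It starts with $h_q\Rightarrow h_q'+c_i+m'$. If $t\ge1$, it continues with

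$$\xrightarrow{\,c_i\,}h_q'+m'\Rightarrow h_{\rm yes},$$

which subtracts 1 from $\tau_i$. If $t<1$, it continues with

$$\xrightarrow{\,c_i\,}h_q'+(1-t)c_i+m'\xrightarrow{-c_i-m'}h_q'+\tfrac t2(m'-c_i)\xrightarrow{\,c_i\,}h_q'\Rightarrow h_{\rm no}.$$

The first of these steps is clipped at $\tau_i=0$. The second uses a new pair $j$. The third has the conjugate direction $e_i+e_j/2$, with image $(c_i-m')/2$ and step size $t$, so it restores $\tau_i=t$. When $t=0$, the first and third steps are omitted. With its three moves, the instruction uses four new pairs.

**POUR$(i,j)$**, for two different counters, starts with

$$h_q\xrightarrow{\,g\,}h_q+g\xrightarrow{\rm link}h_q+g+m'-c_j\xrightarrow{\,c_j\,}h_q+g+2m'\xrightarrow{\rm link}h_q+g+2m'+2c_i.$$

The last three steps are links. Their images $v'$ are $(m'-c_j)/2$, $(m'+c_j)/2$ and $c_i/2$, and their step sizes $\rho$ are 2, 2 and 4. For the middle one, (7) gives exactly $c_j$, so it is an iteration on counter $j$. At this point $\tau_j$ has grown by 6. The current direction $p$ has entry 1 at the four pairs just used and 0 elsewhere.

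If $t=\tau_i>0$, the next iteration is on counter $i$. Its SMO direction is $-e_i$, and the previous image is $c_i/2$. The conjugate direction is therefore $2p-e_i$, whose image is zero. The state stays fixed and the step is clipped at $\tau_i=0$, adding $2t$ to both $\tau_j$ and $\tau_0$. We call this step a *jump*. It is omitted if $t=0$. The instruction ends with two more new pairs and a move:

$$\xrightarrow{-g}h_q+2m'+2c_i\xrightarrow{-m'}h_q+2c_i\Rightarrow h_{\rm next}.$$

Thus POUR$(i,j)$ adds $2t+6$ to $\tau_j$ and empties $\tau_i$. It takes at most 11 iterations, however large $t$ is, and uses five new pairs.

The run begins at $z=-w^\circ$. A driver iteration leads to $g-\kappa(\varphi+g)$. A link through a new *starting pair*, with $\rho=2-\kappa/10$, leads to $h_1+g+m$. The two shared pairs then lead to $h_1$.

We now check (4). Every move above has $\|z\|^2\le5$ and $\|z'\|\ge1$, so its link has $\|v'\|^2\le\frac12+\frac54$. The starting link and the first link of POUR have $\|v'\|<1$. In all these cases $D=v'-g$ with $v'\perp g$, so $D\cdot\varphi\ge1-\frac3{10}\|v'\|>0$. The remaining vectors are

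$$c_i,\quad -g,\quad -m,\quad -m',\quad -c_i-m',\quad \tfrac12(c_i-c_j-m'),$$

and each has inner product at least $1/10$ with $\varphi$.

### 3.4 The Program

Encode the sequence by

$$\vartheta_n=\tfrac13+\sum_{k\ge0}b_{n+k}4^{-k}.$$

Then $\vartheta_n\in[\frac13,\frac23]$ if $b_n=0$, and $\vartheta_n\in[\frac43,\frac53]$ if $b_n=1$. Moreover, $\vartheta_{n+1}=4(\vartheta_n-b_n)-1$. The program is the following.

| $q$ | Instruction | Next |
|---|---|---|
| 1 | ADD$(1,\vartheta_0)$ | 2 |
| 2 | ADD$(2,1)$ | 3 |
| 3 | TEST$(1)$ | yes: 4, no: 8 |
| 4 | TEST$(2)$ | yes: 5, no: 6 |
| 5 | ADD$(4,2)$ | 4 |
| 6 | TEST$(4)$ | yes: 7, no: 8 |
| 7 | ADD$(2,2)$ | 6 |
| 8 | POUR$(1,4)$ | 9 |
| 9 | POUR$(4,1)$ | 10 |
| 10 | ADD$(1,-19)$ | 11 |
| 11 | POUR$(3,4)$ | 12 |
| 12 | POUR$(4,3)$ | 3 |

It has $12+8=20$ addresses and uses $5\cdot2+3\cdot4+4\cdot5=42$ new pairs. Adding the driver, the four counters, the two shared pairs and the starting pair gives 50. Only the first link of instruction 1 depends on the sequence.

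A *round* starts at each visit to instruction 3. We claim that round $n\ge0$ starts with

$$\tau_1=\vartheta_n,\qquad\tau_2=4^{B_n},\qquad\tau_3=6(4^n-1),\qquad\tau_4=0.$$

This holds for $n=0$. In round $n$, instruction 3 subtracts $b_n$ from $\tau_1$. If $b_n=1$, instructions 4–7 multiply $\tau_2$ by 4, one unit at a time. Two successive pours send $t$ to $4t+18$, which gives the required values of $\tau_1$ and $\tau_3$. This proves the claim and shows that the assumptions of all instructions are met.

Round $n$ takes order $1+b_n4^{B_n}$ iterations. Hence

$$\text{the number of iterations before round }n\text{ is }\asymp n+4^{B_n}.\tag{8}$$

The coordinate $\tau_0$ never decreases. The jumps of round $n$ increase it by order $4^n$. Every other iteration changes each coordinate of $\tau$ by a bounded amount, and the round has $O(4^n)$ of them. Hence

$$\tau_0\asymp4^n\quad\text{at the start of round }n.\tag{9}$$

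A jump increases no coordinate by more than it increases $\tau_0$. The first iteration, and at least one in every seven consecutive ones, is a driver iteration, which adds at least $1/2$ to $\tau_0$. Therefore $\tau_j\le A\tau_0$ for all $j$ along the whole polygonal path, with $A$ independent of $\kappa$ and of the sequence.

Since $\mu_0\ge1/2$ and $\mu_j=O(\kappa)$ for $j\ge1$, we can fix $\kappa$ so small that, once the path has left the origin,

$$\alpha_j<\alpha_0\quad\text{for all }j\ge1.\tag{10}$$

### 3.5 Working Set Selection

We now choose the offsets and $R$ so that (2) produces the prescribed run. The offsets control the choice of $L$ without affecting the steps, and $R$ forces $U$ to be the partner of $L$.

Define the *priority* of a pair as the largest score among its members in $\mathcal I_L$. By (6), it is $-o_j\cdot w+|r_j|$ if $\tau_j>0$, and $-o_j\cdot w+r_j$ if $\tau_j=0$.

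Call the states after the first two *regular*. They lie in a bounded set that does not depend on the sequence. A regular state has one address coordinate equal to 1 and the others equal to 0. It also has $g\cdot z,\,m\cdot z\in\{0,1\}$. We group regular states into *cells* according to the address and these two values.

The address coordinates of $w$ equal those of $z$, so they sum to 1. Consequently, on regular states any affine function of $z$ can be written as $-o\cdot w$ with $o\in E$.

Take $o_0=\dots=o_4=0$. The driver then has priority 0 if $g\cdot z=1$, and priority in $(1,2]$ if $g\cdot z=0$. Counter $i$ has $r_i=-K\,c_i\cdot z$, where $K=10/\kappa\ge20$. Its priority is at most $19K$.

To each auxiliary pair $j$ other than the starting one, assign a set $Z_j$ of regular states and a target priority $\pi_j$:

- For the pair $-c_i-m'$ of a TEST, $Z_j$ is the cell with address $h_q'$ and $g\cdot z=m\cdot z=0$, and $\pi_j=9\,c_i\cdot z$.
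- For the new pair $-g$ of a POUR, $Z_j$ is the state at which it is used, and $\pi_j=3$.
- For every other pair, $Z_j$ is the set of states at which it is used, and $\pi_j=20K$.

These sets are disjoint, and $r_j\ge0$ on $Z_j$.

We claim that there is an affine function $F_j$ that vanishes on $Z_j$ and is at most $-1$ on all other regular states. For a cell, take minus the number of its three defining conditions that fail, which is affine on regular states. The same argument covers the two shared pairs, whose sets are defined by $m\cdot z=1$ and the value of $g\cdot z$.

Each remaining $Z_j$ is a single state. Its cell either has at most two states or is one of the two POUR cells

$$h_q+\{0,\ 2c_i,\ 2m'+2c_i\},\qquad h_q+g+\{0,\ 2m',\ 2c_i,\ 2m'+2c_i,\ m'-c_j\},$$

where $i,j$ are the counters of that POUR. These are the vertices of a triangle and of a pyramid. So some affine function vanishes at the given state and is at most $-1$ on the rest of its cell. Adding a large multiple of the function for the cell proves the claim.

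Choose $o_j$ so that $-o_j\cdot w=\pi_j-r_j+M'F_j$ on regular states, with $M'$ large. The priority of pair $j$ is then $\pi_j$ on $Z_j$ and negative on all other regular states.

For the starting pair take $-o_j=M''(g-2\sum h)$, where the sum is over the address vectors. At the second state, $w=(1-\kappa)g$, so $-o_j\cdot w\ge M''/2$. At regular states, $-o_j\cdot w\le-M''$. For large $M''$, this pair wins at the second state and has negative priority afterwards. At $\alpha=0$ all positive patterns tie, and we list $X_0^+$ first.

At regular states the prescribed pair has strictly the highest priority:

- A pair with target $20K$ beats all others on its set.
- When counter $i$ is prescribed, $|c_i\cdot z|\ge1/6$ and the other counters have priority 0. Its priority $K|c_i\cdot z|$ exceeds both 3 and $9|c_i\cdot z|$.
- When the pair $-c_i-m'$ of a TEST or the new pair $-g$ of a POUR is prescribed, its priority is at least 3. At that moment $\tau_i=0$ and $c_i\cdot z>0$, so no counter has positive priority.
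- When the driver is prescribed, no other pair has positive priority.

Thus $L$ belongs to the prescribed pair $j$. It is $X_j^+$ if $r_j>0$ and $X_j^-$ if $r_j<0$, and its partner lies in $\mathcal I_U$.

For the partner, the ratio in (2) is $\mu_j|r_j|/\|D_j\|$. The prescribed steps form finitely many continuous families, with parameters $\vartheta_0\in[\frac13,\frac53]$ and $t\in[\frac13,\frac23]$, so this ratio has a positive lower bound. Every other pattern is at distance at least $\sqrt2R$ from $X_L$, while all scores are bounded independently of $R$. For large $R$, therefore, $U$ is the partner.

The constants $\kappa,M',M''$ and $R$ can be chosen independently of the sequence. So only one pair of patterns depends on it.

### 3.6 The Iteration Count

The sample is non-separable. Indeed, take the driver and the shared pair with $D_j=-g$, with weights proportional to $\mu_0$ and $\mu_j$. The weighted means of their positive and of their negative patterns coincide.

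Now restore the upper bound. By (10), CSMO follows the prescribed run until the step in which $\alpha_0$ reaches $C$, and that step is cut there. By Proposition 1(b), it does not stop earlier. At the resulting iterate $\tau_0=2C/\mu_0$. The state is bounded, because it lies on a segment between two prescribed states.

Apply (1) with

$$\bar w=w^\circ-R^{-1}\sum_j(o_j\cdot w^\circ)\,s_j.$$

Both patterns of pair $j$ have $y\,\bar w\cdot X=D_j\cdot w^\circ/\mu_j$. This equals 1 for $j\ge1$ and $1-1/\mu_0$ for $j=0$. Hence $-\Theta^*\le\frac12\|\bar w\|^2+2C/\mu_0$, and (5) gives

$$\Theta-\Theta^*\le\tfrac12\|z\|^2+\tfrac12\|\bar w\|^2=O(1).$$

By Proposition 1(a), CSMO stops after a bounded number of further iterations.

By (9), the bound is reached in a round $n=\log_4C+O(1)$. The quantity $n+4^{B_n}$ changes by a bounded factor when $n$ changes by a bounded amount. So (8) proves Proposition 3, and with it Proposition 2. ∎

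If $f(C)=C^\theta$ with $\theta$ rational, the sequence $b_n$ is periodic and all the patterns can be taken rational. At the other extreme, let the sequence alternate between blocks of zeros and ones of rapidly increasing length. Then $\log T_{\rm CSMO}(C)/\log C$ has lower limit 0 and upper limit 1, so that sample has no growth exponent at all.

## 4 A Four-Point Example

### 4.1 Logarithmic Growth on an Open Set

The samples of Section 3 are highly structured, but logarithmic growth does not require such structure. Take the positive patterns

$$X_1=(0,4),\qquad X_2=(-1,-4),\qquad X_3=(4,1),$$

and the negative pattern $X_4=(0,0)$, which lies inside their triangle.

**Proposition 4.** *On this sample, CSMO reaches the exact optimum after $\log_{32}C+O(1)$ iterations as $C\to\infty$. On every sufficiently close planar sample, for fixed $\epsilon\in(0,2]$ and large $C$, we have $T_{\rm CSMO}(C)\asymp\log C$ and $T_{\rm SMO}(C)\asymp C$.*

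*Proof.* With $w=(A,B)$, the scores are

$$\sigma_1=1-4B,\qquad\sigma_2=1+A+4B,\qquad\sigma_3=1-4A-B,\qquad\sigma_4=-1.$$

The first step is vertical. By conjugacy, the steps then alternate between horizontal and vertical until one is clipped. The first three working sets are $(1,4)$, $(2,4)$ and $(3,4)$. They lead to $w=(0,\frac12)$, $(-4,\frac12)$ and $(-4,18)$.

Suppose a vertical step has ended with $4A+B=2$ and $B\ge18$. Then $L=2$, and the ratios in (2) for $u=1,3,4$ are

$$\frac{2+31B}{4\sqrt{65}},\qquad\frac{10+15B}{4\sqrt{50}},\qquad\frac{10+15B}{4\sqrt{17}}.$$

The first is the largest, since $2+31B\ge2(10+15B)$ and $65<4\cdot17$. So $U=1$, and the horizontal step leads to $A=-8B$.

Now $L=3$, and the ratios for $u=1,2,4$ are $7B$, $35B/\sqrt{50}$ and $(2+31B)/\sqrt{17}$. The last is the largest. The vertical step restores $4A+B=2$ and replaces $B$ by $32B+2$. Thus $w$ zigzags outwards at a geometric rate.

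In the coordinates $(\alpha_1,\alpha_2,\alpha_3)$, the first directions are $(1,0,0)$, $(1,1,0)$ and $(4,4,1)$. The later ones are obtained by applying alternately

$$p\mapsto(-1,1,0)+8p,\qquad p\mapsto(0,0,1)+4p.$$

All are nonnegative, so the first clipped step is the one in which $\alpha_4=\alpha_1+\alpha_2+\alpha_3$ reaches $C$. After $k$ unclipped steps that move $w$ by $\ell_1,\dots,\ell_k$,

$$2\alpha_4=\tfrac12\|w\|^2-\Theta=\tfrac12\|w\|^2+\tfrac12\sum_j\ell_j^2\asymp32^k.$$

The bound is therefore reached after $\log_{32}C+O(1)$ iterations.

At any feasible point with $\alpha_4=C$ and $\Theta\le0$ we have $\|w\|^2\le4C$. The numbers $\alpha_i/C$, $i\le3$, are the barycentric coordinates of $w/C$, so they lie in $(0,1)$ for large $C$. Moreover, $4\notin\mathcal I_U$ and $\sigma_4<1\le\max_{i\le3}\sigma_i$. All later working sets are thus sides of the triangle, and no later step is clipped.

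The first step after the restart makes $w$ orthogonal to one side. If $w\ne0$, the next, conjugate step makes it orthogonal to two sides. Then $w=0$ and $\Delta=0$, however ties are broken in these two steps.

For a nearby sample, apply a rigid motion so that $X_4=0$ and $X_1$ is vertical. This changes neither algorithm. The first three selections persist. The later ones are decided by inequalities that are affine in $B$ and strict both at $B=18$ and in the leading coefficient, so they persist too. The coefficients of the recurrences remain close to 32, 8 and 4, and the rest of the argument is unchanged. Proposition 1(b) excludes earlier stopping, and (3) gives the count for SMO. ∎

### 4.2 Gaussian Kernels

A Gaussian kernel $\exp(-\gamma\|X-X'\|^2)$ separates any set of distinct patterns. However, it imitates the linear kernel when $\gamma\to0$ with $\gamma C$ fixed (Keerthi and Lin, 2003), and this transfers the speed-up.

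**Proposition 5.** *On the four patterns above, with the Gaussian kernel and any fixed $\epsilon\in(0,2)$, the ratio $T_{\rm SMO}/T_{\rm CSMO}$ is unbounded over the pairs $(C,\gamma)$.*

*Proof.* Fix a large $C'$ such that the planar run does not reach $\alpha_4=C'$ exactly at a line minimum, and put $C=C'/(2\gamma)$. Scale the feature vectors by $(2\gamma)^{-1/2}$ and the multipliers by $2\gamma$. This preserves scores and iteration counts, and gives a problem with penalty $C'$ and squared distances

$$\frac{1-\exp(-\gamma\|X_i-X_j\|^2)}{\gamma}\longrightarrow\|X_i-X_j\|^2\qquad(\gamma\to0).$$

Up to rigid motions, these are samples in $\mathbb R^3$ that converge to the planar one.

Apart from the common initial tie, all decisions of the planar CSMO run up to its first clipped step are strict. For small $\gamma$ the Gaussian run makes the same decisions, and its iterates converge to the planar ones. In the next two steps the eligible sets also agree. Unless the run has stopped, any limit of its selections is a valid planar selection for some way of breaking ties. So $\Delta\to0$ after these steps, and $T_{\rm CSMO}\le\log_{32}C'+O(1)$ for small $\gamma$.

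Since $w$ is bounded for fixed $C'$, the proof of Proposition 1(b) gives $\Delta\ge2-o(1)$ while all multipliers are below $C'$. Proposition 1(c), with $\delta^2\to16$, then gives $T_{\rm SMO}\ge3C'$ for small $\gamma$. Finally, let $C'$ grow. ∎

## 5 Discussion

We have shown that a single stored direction can change the order of the cost of SMO in $C$. On non-separable data SMO is always linear. CSMO is never worse than linear, and it realizes every concave rate from there down to $\log C$ on samples of one fixed size. Hence neither the sample size nor the dimension determines the order of its advantage. The construction also shows that iteration counts measured on a bounded range of $C$ need not predict the growth beyond it.

Two mechanisms produce the gain. In Section 3, conjugation finds exactly flat directions and crosses them in one step. In Section 4 no direction used is flat, but successive ones become flatter at a geometric rate. This second mechanism is stable under perturbation. For Gaussian kernels it operates at large $C$ and small $\gamma$, broadly the region where Torres-Barrán et al. (2020) report their best timings.

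Our results concern exact arithmetic and second order selection without shrinking. We do not know whether the intermediate powers occur on open sets of samples or under first order selection. We also leave open which unbounded rates below $\log C$ are possible.
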